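\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{\Theta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\relu}{\operatorname{ReLU}}

\begin{document}

\title{An Order Statistics Approach to the Extremes\\ of Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generative model is useful for risk assessment only if its architecture can produce the right kind of extremes. Lafon, Naveau and Fablet identified two obstructions. A Gaussian variational autoencoder (VAE) has light-tailed marginals, and a ReLU network fed with $n$ independent heavy-tailed inputs has an angular measure with at most $n$ atoms. This paper derives each result from one pointwise inequality and one union bound. The largest input controls the size of a VAE sample. The second largest input controls the distance from the output of a ReLU network to a fixed set of rays. The proofs use no limit measure, no vague convergence and no integration against the prior. They also give explicit bounds at finite thresholds, and a few more lines give the weights of the atoms. Two examples show that the conventions under which the angular result was obtained cannot be dropped.
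\end{abstract}

\section{Introduction}
Generative models draw a simple random input and pass it through a neural network. Training adjusts the bulk of the resulting distribution, but the form of its tail is largely fixed in advance by the input law and the architecture. This matters whenever simulated data are used to estimate the probability of events larger than any on record, and extreme value theory (EVT) supplies the vocabulary to describe what is fixed.

The two main theoretical results of \citet[Section~3]{lafon} are of this kind. The first says that a VAE with Gaussian prior and piecewise linear Gaussian decoder is light-tailed. The second says that independent heavy-tailed inputs still leave a limitation: the extremes of a ReLU generator then follow finitely many directions. The aim of this paper is to prove both results as directly as possible.

\medskip
\noindent\textbf{Related works:}
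For deterministic generators, the preservation of light tails was studied by \citet{jaini} and \citet{huster}. \citet{tam} deduce from Gaussian concentration that a Lipschitz network with Gaussian input is sub-Gaussian. That statement does not extend to a decoder whose variance depends on the latent variable (see Remark~\ref{rk:sharp}). \citet[Appendix~G.1]{lafon} treat this case by integrating the conditional Gaussian tail against the prior. They split the integral, bound each part, and solve a maximization problem to justify dominated convergence. Our proof is an elementary form of the textbook fact that a product of sub-Gaussian variables has an exponentially bounded tail \citep[Lemma~2.7.7]{vershynin}.

For the angular measure, \citet[Appendix~G.2]{lafon} start from the theorem that the limit measure of an i.i.d.\ vector lies on the axes \citep[Section~6.5]{resnick07}. They carry this measure through the layers, with separate arguments for matrices, biases and activations, and then project it onto the simplex. The steps for matrices and activations can be merged by a mapping theorem for regularly varying measures \citep[see, e.g.,][]{lindskog}. That route still needs the theorem on the axes, a perturbation argument for the biases and the polar form of the limit measure. Our proof needs none of these four tools.

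The ideas that replace them are classical. The linear behavior of a network far along a ray was exploited by \citet{huster}. Discarding the event that two inputs are large is the single big jump argument \citep[Section~VIII.8]{feller}. Measuring the distance to the axes by the second largest coordinate comes from hidden regular variation \citep{resnick02,lindskog}. The weights we find have the form known for factor models \citep{einmahl}, and we claim no priority for that formula. In a complementary direction, \citet{girard} bound the error with which heavy-tailed generators approximate a given tail dependence as the latent dimension grows.

\medskip
\noindent\textbf{Main contributions:}
\begin{itemize}
\item We prove in three lines that the marginals of a Standard VAE have exponentially bounded tails. The original proof gives decay faster than every power.
\item We obtain the discreteness of the angular measure from a single use of the Lipschitz property, applied to the whole network with the biases treated as one more input. The same inequality gives the existence of the measure and its weights.
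\item We make explicit the two conventions behind the bound of $n$ atoms, namely one-sided inputs and an output with the same tail index as the input. We show that the bound is false if either is removed.
\end{itemize}
For completeness, we also give a short proof that the radius VAE designed by \citet[Section~4.3]{lafon} is heavy-tailed. It follows the argument of \citet{breiman}.

\medskip
\noindent\textbf{Organization of the paper:}
Section~\ref{background} fixes the definitions. Section~\ref{tails} states the results and discusses their hypotheses, and Section~\ref{ccl} concludes. Appendix~\ref{proofs} contains the complete proofs, in the order of the statements.

\section{Background}\label{background}
This section collects the few notions needed later. We write $\|\cdot\|$ for the $\mathcal{L}_1$-norm and $\|\cdot\|_\infty$ for the maximum norm.

\subsection{VAE Framework}
A VAE \citep{kingma} generates a sample from its prior and its decoder. The encoder serves only for training and plays no role here.

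\begin{example}\label{ex:vae}
In the Standard VAE, the prior is $\bZ\sim\mathcal{N}(\mathbf{0},\mathbf{I}_n)$. Given $\bZ=\bz$, the output coordinates are independent Gaussian variables with means $\mu_j(\bz)$ and standard deviations $\sigma_j(\bz)$. The output can therefore be realized as
\begin{equation}\label{eq:vae}
X_j=\mu_j(\bZ)+\sigma_j(\bZ)\,\mathcal{E}_j,\qquad 1\le j\le m,
\end{equation}
where $\mathcal{E}\sim\mathcal{N}(\mathbf{0},\mathbf{I}_m)$ is independent of $\bZ$.
\end{example}

\subsection{Univariate Extremes}
\begin{definition}\label{def:rv}
A random variable $Y$ is \emph{heavy-tailed}, or regularly varying, with tail index $\alpha>0$ if
\[
\lim_{t\to\infty}\frac{P(Y>tx)}{P(Y>t)}=x^{-\alpha}\qquad\text{for all }x>0.
\]
It is \emph{light-tailed} if $u^aP(Y>u)\to0$ as $u\to\infty$, for all $a>0$.
\end{definition}
The second property is the one that \citet{lafon} establish for the Standard VAE. It excludes the first, and a positive generalized Pareto shape parameter $\xi$ is equivalent to regular variation with index $1/\xi$ \citep[Theorem~8.13.2]{bingham}. A light-tailed variable thus has $\xi\le0$ whenever $\xi$ is defined. Like \citet{lafon}, we do not address the existence of $\xi$ in this case.

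\subsection{Multivariate Extremes}
A random vector $\bX$ of $\mathbb{R}_+^m$ has radius $R=\|\bX\|$. When $R>0$, its angle $\bT=\bX/R$ belongs to the simplex.

\begin{definition}\label{def:mrv}
The vector $\bX$ has \emph{multivariate regular variation} with tail index $\alpha$ if $R$ is heavy-tailed with tail index $\alpha$ and the law of $\bT$ given $R>t$ converges weakly as $t\to\infty$. The limit $\bS_\bX$ is the \emph{angular measure}.
\end{definition}

\section{Tail Properties of Generated Distributions}\label{tails}
Sections~\ref{margins} and~\ref{angular} contain the two main results. Section~\ref{radius} deals with the radius VAE.

\subsection{Marginals of a Standard VAE}\label{margins}
The only property of the decoder that we use is linear growth: for some $C>0$,
\begin{equation}\label{eq:growth}
|\mu_j(\bz)|,\ |\sigma_j(\bz)|\ \le\ C\max(1,\|\bz\|_\infty)\qquad\text{for all $j$ and $\bz$}.
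\end{equation}
Affine functions satisfy such a bound, hence so do piecewise linear functions with finitely many pieces. The same is true of networks built from linear layers, ReLUs, leaky ReLUs, maxpooling, maxout, concatenation and addition, because each operation has linear growth and composition preserves it.

\begin{proposition}\label{prop:vae}
If the Standard VAE of Example~\ref{ex:vae} satisfies Equation~\eqref{eq:growth}, then
\[
P(|X_j|>u)\le 2(n+1)\,e^{-u/(4C)}\qquad\text{for all $j$ and all $u\ge 2C$}.
\]
In particular, every marginal is light-tailed.
\end{proposition}
This contains both the proposition on the Standard VAE and its corollary in \citet[Section~3.1]{lafon}.

\begin{remark}\label{rk:sharp}
Exponential decay is the best possible order. For $n=m=1$, $\mu_1=0$ and $\sigma_1(z)=1+|z|$, we have $P(X_1>u)\ge P(Z_1>\sqrt u)\,P(\mathcal{E}_1>\sqrt u)=e^{-u+o(u)}$. This output is not sub-Gaussian.
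\end{remark}

\subsection{Angular Measure of a ReLU Generator}\label{angular}
We now consider $\bX=f(\bZ)$, where $f:\mathbb{R}^n\to\mathbb{R}_+^m$ is a ReLU network, that is, a composition of affine maps $\bx\mapsto\mathbf{W}\bx+\mathbf{b}$ and componentwise ReLUs.

\begin{condition}\label{cond}
The inputs $Z_1,\dots,Z_n$ are i.i.d., and $|Z_1|$ is heavy-tailed with tail index $\alpha$. With $\bar F(t)=P(|Z_1|>t)$, the ratio $P(Z_1<-t)/\bar F(t)$ tends to some $q\in[0,1]$. The inputs are called \emph{one-sided} if $q=0$.
\end{condition}
Every non-negative heavy-tailed law gives one-sided inputs.

To locate the atoms, let $g(\bz,\tau)$ be the output of the network when each bias $\mathbf{b}$ is replaced by $\tau\mathbf{b}$. As a function of the pair $(\bz,\tau)$, it is built from linear maps and ReLUs only. It is therefore Lipschitz continuous, and
\begin{equation}\label{eq:g}
g(\bz,1)=f(\bz),\qquad g(\lambda\bz,\lambda\tau)=\lambda\,g(\bz,\tau)\quad\text{for }\lambda\ge0.
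\end{equation}
We fix a Lipschitz constant $L>0$ of $g$, for the norm $\|\cdot\|_\infty$ on the input and $\|\cdot\|$ on the output. For each of the $2n$ signed basis vectors $e\in\{\pm e_1,\dots,\pm e_n\}$, put
\[
\bw_e=g(e,0)=\lim_{t\to\infty}\frac{f(te)}{t}\in\mathbb{R}_+^m,
\qquad
\bv_e=\frac{\bw_e}{\|\bw_e\|},
\]
with $\bv_e=\mathbf{0}$ if $\bw_e=\mathbf{0}$. Finally, let $q_{e_i}=1-q$, $q_{-e_i}=q$ and $c=\sum_e q_e\|\bw_e\|^\alpha$.

\begin{proposition}\label{prop:ang}
Let $\bX=f(\bZ)$ and assume Condition~\ref{cond}.
\begin{itemize}
\item[(i)] If $\bX$ has multivariate regular variation with tail index $\alpha$, then $\bS_\bX$ is concentrated on the nonzero vectors $\bv_e$.
\item[(ii)] If $c>0$, then $\bX$ does have multivariate regular variation with tail index $\alpha$, and
\begin{equation}\label{eq:formula}
P(R>t)\sim c\,\bar F(t),\qquad
\bS_\bX=\frac1c\sum_e q_e\|\bw_e\|^\alpha\,\delta_{\bv_e}.
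\end{equation}
\end{itemize}
In both cases $\bS_\bX$ is a mixture of at most $2n$ Dirac measures, and of at most $n$ if the inputs are one-sided.
\end{proposition}
Informally, a large sample is caused by a single large input. The other inputs and the biases move it by at most a constant multiple of their own size, which is too little to change its direction.

The one-sided case is the result of \citet[Section~3.2]{lafon}. Their framework takes $\bX$ to be heavy-tailed with the same shape parameter as $\bZ$. The first step of their proof places the limit measure of $\bZ$ on the positive half-axes, which means $q=0$. The next two examples show that both conventions must be read as hypotheses.

\begin{example}\label{ex:two}
Let $n=1$, let $Z$ follow a Student-$t$ distribution, and set $\bX=(\relu(Z),\relu(-Z))$. The radius $|Z|$ has the same tail index as $Z$, but $\bS_\bX=\frac12\delta_{(1,0)}+\frac12\delta_{(0,1)}$ has $2n$ atoms.
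\end{example}

\begin{example}\label{ex:hidden}
Let $Z_1,Z_2$ be independent with $P(Z_i>t)=t^{-\alpha}$ for $t\ge1$, and set
\[
\bX=\big(\min(Z_1,Z_2),\ \min(Z_1,2Z_2)\big).
\]
This is the output of a ReLU network: apply a ReLU to each input, then use $\min(x,y)=\relu(x)-\relu(x-y)$ for $x,y\ge0$. We have $\bX=T\cdot(1,K)$ with $T=\min(Z_1,Z_2)$ and $K=\max(1,\min(Z_1/Z_2,2))$. The variables $\log Z_i$ are independent exponentials, so their minimum is independent of their difference. Hence $T$ is independent of $K$, and for $t\ge3$ and any Borel set $B$,
\[
P(R>t,\ K\in B)=t^{-2\alpha}\,E\big[(1+K)^{2\alpha}\mathbf{1}_B(K)\big].
\]
Thus $\bX$ has multivariate regular variation with tail index $2\alpha$. Since $\bT=(1,K)/(1+K)$ and $K$ has a positive density on $(1,2)$, the support of $\bS_\bX$ is a whole segment.
\end{example}

\begin{remark}
The proof uses only pairwise independence of the inputs. It uses the network only through Equation~\eqref{eq:g} and the constant $L$, so it covers all the operations listed in Section~\ref{margins}. It also bounds the deviation of the angle from the atoms at a finite threshold (Equation~\ref{eq:angle}).
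\end{remark}

\subsection{Tail of the Radius VAE}\label{radius}
To escape Proposition~\ref{prop:vae}, \citet[Section~4.3]{lafon} draw a latent variable $Z$ from the inverse-gamma distribution with parameters $(\alpha,1)$. Given $Z=z$, they draw the radius $R$ from the gamma distribution with constant shape $a>0$ and rate $\beta(z)$, where $\beta$ is continuous and positive on $(0,\infty)$.

\begin{proposition}\label{prop:rad}
Suppose that $z\beta(z)$ has finite positive limits at $0$ and at $\infty$, and call the latter $b$. Then
\[
\lim_{t\to\infty}t^\alpha P(R>t)=\frac{\Gamma(a+\alpha)}{\Gamma(a)\,\Gamma(\alpha+1)\,b^\alpha}.
\]
In particular, $R$ is heavy-tailed with tail index $\alpha$.
\end{proposition}

\section{Conclusion}\label{ccl}
Both obstructions of \citet{lafon} can be read on individual samples, before any limit is taken. A Standard VAE produces a large value only if one Gaussian input is large. A ReLU generator produces a value far from its rays only if two inputs are large. A union bound turns each observation into the corresponding result. Example~\ref{ex:hidden} shows that a network which suppresses single large inputs can have a richer angular measure. Describing the measures reachable in this way is a natural next question.

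\appendix
\section{Proofs}\label{proofs}

\subsection{Proof of Proposition \ref{prop:vae}}
Write $u=2Cs^2$ with $s\ge1$. If the $n+1$ standard Gaussian variables $Z_1,\dots,Z_n,\mathcal{E}_j$ all lie in $[-s,s]$, then Equations~\eqref{eq:vae} and~\eqref{eq:growth} give $|X_j|\le Cs+Cs^2\le u$. Each of them leaves $[-s,s]$ with probability at most $2e^{-s^2/2}=2e^{-u/(4C)}$, and a union bound concludes.\qed

\subsection{Proof of Proposition \ref{prop:ang}}
Write $Z_e=\langle\bZ,e\rangle$. Let $J$ be the signed basis vector that maximizes $Z_e$, ties being broken in a fixed order. Then $Z_J$ is the largest of $|Z_1|,\dots,|Z_n|$, and $N=\|\bZ-Z_JJ\|_\infty$ is the second largest ($N=0$ if $n=1$). Set $D=L\max(1,N)$. Throughout, $\varepsilon\in(0,1)$ and $t\ge L/\varepsilon$.

\medskip
\noindent\textbf{Step 1: Distance to the rays.}
By Equation~\eqref{eq:g} and the Lipschitz property,
\begin{equation}\label{eq:key}
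\|\bX-Z_J\bw_J\|=\|g(\bZ,1)-g(Z_JJ,0)\|\le D.
\end{equation}
The event $D>\varepsilon t$ requires two inputs to exceed $\varepsilon t/L$ in modulus. By independence and a union bound,
\begin{equation}\label{eq:union}
P(D>\varepsilon t)\le n^2\bar F(\varepsilon t/L)^2.
\end{equation}

\medskip
\noindent\textbf{Step 2: Location of the atoms.}
For nonzero $\bx$ and $\by$, the triangle inequality through the point $\by/\|\bx\|$ gives $\big\|\bx/\|\bx\|-\by/\|\by\|\big\|\le2\|\bx-\by\|/\|\bx\|$. If $R>t$ and $D\le\varepsilon t$, then Equation~\eqref{eq:key} shows that $Z_J\bw_J\neq\mathbf{0}$ and that $\|\bT-\bv_J\|\le2\varepsilon$. Hence, whenever $P(R>t)>0$,
\begin{equation}\label{eq:angle}
P\big(\|\bT-\bv_J\|>2\varepsilon\ \big|\ R>t\big)\ \le\ \rho(t):=\frac{n^2\bar F(\varepsilon t/L)^2}{P(R>t)}.
\end{equation}
Under the hypothesis of (i), $\rho(2t)/\rho(t)\to2^{-2\alpha}/2^{-\alpha}<1$, so $\rho(2^k)\to0$. By weak convergence, $\bS_\bX$ gives no mass to the open set of points at distance more than $2\varepsilon$ from every $\bv_e$. Letting $\varepsilon\to0$ proves (i).

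\medskip
\noindent\textbf{Step 3: Existence and weights.}
On the event $D\le\varepsilon t$, we have for each $e$
\[
\|\bw_e\|Z_e>(1+\varepsilon)t
\quad\Longrightarrow\quad
R>t\text{ and }J=e
\quad\Longrightarrow\quad
\|\bw_e\|Z_e>(1-\varepsilon)t.
\]
Indeed, $\|\bw_e\|\le L$, so the condition on the left gives $LZ_e>D\ge LN$, which forces $J=e$. Both implications then follow from Equation~\eqref{eq:key}.

By Condition~\ref{cond}, the probabilities of the two outer events, divided by $\bar F(t)$, tend to $q_e\|\bw_e\|^\alpha(1\pm\varepsilon)^{-\alpha}$. By Equation~\eqref{eq:union}, $P(D>\varepsilon t)=o(\bar F(t))$. Letting $t\to\infty$ and then $\varepsilon\to0$, we get
\[
\lim_{t\to\infty}\frac{P(R>t,\ J=e)}{\bar F(t)}=q_e\|\bw_e\|^\alpha.
\]
Suppose $c>0$. Summing over $e$ gives $P(R>t)\sim c\bar F(t)$, so $R$ has tail index $\alpha$ and $\rho(t)\to0$. Conditionally on $R>t$, the law of $\bv_J$ tends to the measure in Equation~\eqref{eq:formula}, while $\bT-\bv_J$ tends to zero in probability by Equation~\eqref{eq:angle}. The conditional law of $\bT$ therefore has the same limit, which proves (ii).

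It remains to count the atoms. There are $2n$ vectors $e$. If $q=0$ and $c>0$, only $e_1,\dots,e_n$ contribute to Equation~\eqref{eq:formula}. If $q=0$ and $c=0$, then $\bw_{e_1}=\dots=\bw_{e_n}=\mathbf{0}$, so (i) leaves at most $n$ points.\qed

\subsection{Proof of Proposition \ref{prop:rad}}
The radius has the law of $AY$, where $Y=1/\beta(Z)$ and $A$ is an independent gamma variable with shape $a$ and rate $1$. The function $1/\beta$ is bounded on bounded intervals and equivalent to $z/b$ at infinity. For $\varepsilon\in(0,1)$ and $t$ large, it follows that
\[
\{Z>(1+\varepsilon)bt\}\subset\{Y>t\}\subset\{Z>(1-\varepsilon)bt\}.
\]
Moreover, $P(Z>t)=\Gamma(\alpha)^{-1}\int_0^{1/t}y^{\alpha-1}e^{-y}\,dy\sim t^{-\alpha}/\Gamma(\alpha+1)$. Hence $h(t)=t^\alpha P(Y>t)$ tends to $b^{-\alpha}/\Gamma(\alpha+1)$. Since also $h(t)\le t^\alpha$, the function $h$ is bounded on $(0,\infty)$. Conditioning on $A$ and using dominated convergence, we obtain
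\[
t^\alpha P(R>t)=E\big[A^\alpha h(t/A)\big]\longrightarrow\frac{E[A^\alpha]}{\Gamma(\alpha+1)\,b^\alpha}.
\]
The result follows from $E[A^\alpha]=\Gamma(a+\alpha)/\Gamma(a)$.\qed

\end{document}
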